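\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathbb L}

\title{Asynchronous Replanning in Two-Population Linear--Quadratic
Mean Field Games: A Short Proof of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability theorem of Jin, Yao,
and Zhang for asynchronous replanning in a two-population
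linear--quadratic mean field game with deterministic open-loop controls.
Suppose that the initial plans are continuous, that each population's
response problem is well posed, and that revisions accumulate before the
terminal time. The theorem states that if the limiting response cycle has
spectral radius below one, then the executed controls are bounded, the
state has a left limit, and the plans converge to the equilibrium restarted
from that limit. We observe that the changes made at successive revisions
satisfy a homogeneous linear recursion in which the state does not appear.
These changes are therefore summable in the supremum norm, which yields all
three conclusions. No Riccati equation or a priori state estimate is
needed. Under the same hypotheses, the proof also gives uniform convergence
at a geometric rate on the interval after the accumulation time.
\end{abstract}

\noindent\textbf{Key words.} linear--quadratic mean field games,
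asynchronous replanning, Zeno accumulation, spectral stability,
Gauss--Seidel iteration

\smallskip
\noindent\textbf{MSC codes.} 91A16, 49N10, 93D20

\section{Introduction}

Two populations play a linear--quadratic (LQ) mean field game on a finite
horizon and revise their open-loop plans while the game is running. A
population that revises at time $\tau$ takes the current aggregate state
$x$ and its opponent's remaining plan $v$ as given, and switches to its
response $\mathfrak R_m(\tau,x,v)$ on $[\tau,T]$. This model is due to Jin,
Yao, and Zhang \cite{JYZ}. Under their local no-conjugate condition, the
response is unique and affine in $v$, with linear part $\mathcal J_m^\tau$.

Suppose that populations $p$ and $q$ revise in turn, at times increasing to
$\bar t<T$. The main stability result of \cite{JYZ}, Theorem~4.6, assumes
\[
r(Q_Z)<1,\qquad Q_Z:=\mathcal J_q^{\bar t}\mathcal J_p^{\bar t},
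\]
where $r$ is the spectral radius. It concludes that the executed controls
are bounded, that the state has a left limit at $\bar t$, and that the
plans converge in $L^2$ to the equilibrium restarted from this limit. The
apparent difficulty is a circularity: each plan depends on the state, and
the state depends on the earlier plans.

\paragraph{A recursion without the state.}
We record, after each revision, the control on the \emph{whole} horizon:
the part already executed followed by the part now planned. This control
determines the state. The reviser's first-order condition is then an
affine integral equation, the same at each of its revisions, imposed on a
shrinking interval. Subtracting two consecutive instances of this equation
gives
\begin{equation}\label{eq:intro}
\delta_j=G_{m_j}^{\sigma_j}\,\delta_{j-1},\qquad j\ge3,
\end{equation}
where $\delta_j$ is the change made by population $m_j$ at the $j$th
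revision time $\sigma_j$ (Lemma~\ref{lem:increment}). The operator
$G_m^\tau$ extends $\mathcal J_m^\tau$ and is norm continuous in $\tau$.
If $r(Q_Z)<1$, the $\delta_j$ decay geometrically, so the whole-horizon
controls converge uniformly. Their limit is the executed control before
$\bar t$ and the restarted equilibrium after $\bar t$
(Theorem~\ref{thm:main}).

\paragraph{Comparison with the original proof.}
The proof in \cite{JYZ} derives response formulas from a rectangular
Riccati equation, and from them uniform $W^{1,\infty}$ bounds and
continuity in $\tau$ (Appendices~B and~C there). It then analyzes the plan
recursion twice. The first pass bounds the plans by the running maximum of
the state and closes this estimate with Gronwall's inequality. The second
applies a convergence theorem for inhomogeneous recursions (Theorem~4.4
there). The limit is identified through the global equilibrium boundary
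problem. With \eqref{eq:intro}, one estimate replaces both passes, and the
Riccati equation, the derivative bounds, and the global boundary problem
are not needed. We use no result of \cite{JYZ} in our proof.

\paragraph{Related work.}
The model and the theorem belong to \cite{JYZ}, and we know of no other
proof of the theorem. The fact that a response stays optimal until the
opponent moves \cite[Corollary~4.2]{JYZ}, used there to show that revisions
alternate, is a precursor of \eqref{eq:intro}. Treating open-loop LQ games
as operator equations in Hilbert space goes back at least to Lukes and
Russell \cite{LR}; for Fredholm equations as first-order conditions in mean
field games, see \cite{ANV}.

On a fixed strategy space, alternating responses form a Gauss--Seidel
iteration, whose convergence is classical \cite{LB,BT}. So is the device of
summing the differences of successive iterates. Bounding the solutions of
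an asymptotically constant linear recursion by the spectral radius of the
limit is a standard argument of Poincar\'e--Perron type \cite{Pituk}, and a
version of it appears in \cite[Theorem~4.4]{JYZ}. What is added here is the
observation that the differences still obey an exact homogeneous recursion
when the state and the planning interval both move.

\paragraph{Organization.}
Section~\ref{sec:model} sets up the game and writes the responses as
solutions of an integral equation. Section~\ref{sec:stability} derives
\eqref{eq:intro} and proves the theorem. The routine computation of the
first-order condition is in Appendix~\ref{app:foc}.

\section{Model and response maps}\label{sec:model}

Throughout, $m\in\{1,2\}$ and $n=3-m$. Let
$\HH=L^2([t_0,T];\R^{d_0})$, with norm $\|\cdot\|$, and write
$\|\cdot\|_\infty$ for the supremum norm on $[t_0,T]$. Let $P_\tau$ be
multiplication by $\mathbf 1_{[\tau,T]}$, and put $\LL(\tau)=P_\tau\HH$.
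Thus a plan on $[\tau,T]$ is always identified with its extension by zero.

We use three textbook facts about bounded operators \cite{Rudin}. If $K$ is
compact and $I-K$ is injective, then $I-K$ has a bounded inverse (the
Fredholm alternative). Inversion is continuous in operator norm. Finally,
the spectral radius of the complexification of $Q$ is
$r(Q)=\lim_{N\to\infty}\|Q^N\|^{1/N}$.

\subsection{The two-population game}

The aggregate state $X=(z^1,z^2)\in\R^{2d}$ consists of the two population
means, and $\Pi_mX=z^m$. Given $X$ and the population control $\bar u^m$,
a representative agent starting at time $\tau$ chooses a deterministic
control $u\in\LL(\tau)$. Its state obeys
\[
dx^m_t=(A_mx^m_t+B_mu_t+C_mX_t+F_m\bar u^m_t)\,dt+D_m\,dW^m_t,
\qquad \mathbb E x^m_\tau=z^m_\tau,
\]
and its cost is
\begin{equation}\label{eq:cost}
\frac12\,\mathbb E\Bigl[\int_\tau^T\bigl(f_m(x^m_t,X_t)+u_t^\top R_mu_t\bigr)\,dt
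+\bar f_m(x^m_T,X_T)\Bigr].
\end{equation}
Here, with $|a|_Q^2=a^\top Qa$,
\[
f_m(x,X)=|x-\theta_m|^2_{Q_{Im}}
+\sum_{\ell=1}^2|x-\Gamma_m^\ell z^\ell-\eta_m^\ell|^2_{Q_m^\ell},
\]
and $\bar f_m$ has the same form with its own coefficients. All
coefficients are deterministic constants.

\begin{assumption}[LQ data]\label{ass:lq}
The weight matrices in $f_m$ and $\bar f_m$ are symmetric and nonnegative
definite, and $R_m$ is symmetric and positive definite. The agent's
starting state is square integrable and independent of the subsequent
increments of the Brownian motion $W^m$.
\end{assumption}

When the populations use controls $w_1,w_2$, their means satisfy
\begin{equation}\label{eq:state}
\dot X=\mathsf AX+\mathsf B_1w_1+\mathsf B_2w_2,\qquad
\mathsf A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix}
+\begin{pmatrix}C_1\\C_2\end{pmatrix},\quad
\mathsf B_m=\Pi_m^\top(B_m+F_m).
\end{equation}

\begin{definition}[Responses and equilibria]\label{def:response}
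Let $\tau\in[t_0,T)$, $x\in\R^{2d}$, and $w_1,w_2\in\LL(\tau)$, and let $X$
solve \eqref{eq:state} with $X_\tau=x$. The plan $w_m$ is a \emph{response}
to $(\tau,x,w_n)$ if it minimizes \eqref{eq:cost} when this $X$ and
$\bar u^m=w_m$ are held fixed. The pair $(w_1,w_2)$ is an \emph{equilibrium
restarted from $(\tau,x)$} if each plan is a response to the other.
\end{definition}

Population consistency is built into this definition, since an agent who
uses $w_m$ has mean $z^m$.

Define $\mathcal Q_m,\bar{\mathcal Q}_m\in\R^{d\times2d}$ and
$\nu_m,\bar\nu_m\in\R^d$ by
\begin{equation}\label{eq:gradients}
\tfrac12\nabla_xf_m(z^m,X)=\mathcal Q_mX+\nu_m,\qquad
\tfrac12\nabla_x\bar f_m(z^m,X)=\bar{\mathcal Q}_mX+\bar\nu_m .
\end{equation}

\begin{assumption}[Local no-conjugate condition]\label{ass:local}
For $m=1,2$, the matrix solution of
\begin{equation}\label{eq:lift}
\begin{aligned}
\dot U_m&=\mathsf AU_m-\mathsf B_mR_m^{-1}B_m^\top V_m,& U_m(T)&=I_{2d},\\
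-\dot V_m&=A_m^\top V_m+\mathcal Q_mU_m,& V_m(T)&=\bar{\mathcal Q}_m,
\end{aligned}
\end{equation}
satisfies $\det U_m(t)\ne0$ for all $t\in[t_0,T]$.
\end{assumption}

This is Assumption~2.4 of \cite{JYZ}. There the coordinates are ordered as
$(z^m,z^n)$, which conjugates $U_m$ by a permutation matrix and leaves its
determinant unchanged.

\subsection{An integral equation for the responses}

Fix an initial state $x^0\in\R^{2d}$. For $w=(w_1,w_2)\in\HH^2$, let $X[w]$
solve \eqref{eq:state} on $[t_0,T]$ with $X_{t_0}=x^0$. Then solve the
adjoint equation
\begin{equation}\label{eq:adjoint}
-\dot y_m=A_m^\top y_m+\mathcal Q_mX[w]+\nu_m,\qquad
y_m(T)=\bar{\mathcal Q}_mX_T[w]+\bar\nu_m,
\end{equation}
and set $\Psi_m(w)=-R_m^{-1}B_m^\top y_m$. The map $\Psi_m$ does not depend
on any revision time.

\begin{lemma}[First-order condition]\label{lem:foc}
Under Assumption~\ref{ass:lq}, for $w\in\HH^2$ and $\tau\in[t_0,T)$, the
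plan $P_\tau w_m$ is a response to $(\tau,X_\tau[w],P_\tau w_n)$ if and
only if $w_m=\Psi_m(w)$ almost everywhere on $[\tau,T]$.
\end{lemma}

The proof is one integration by parts; see Appendix~\ref{app:foc}.
By variation of constants,
\begin{equation}\label{eq:Psi}
\Psi_m(w)=L_{mm}w_m+L_{mn}w_n+c_m,
\end{equation}
where $c_m=\Psi_m(0)$ is continuous and $L_{m\ell}$ is the integral
operator on $\HH$ whose kernel at $(t,s)$ is
\[
-R_m^{-1}B_m^\top\Bigl[e^{(T-t)A_m^\top}\bar{\mathcal Q}_me^{(T-s)\mathsf A}
+\int_{\max(t,s)}^Te^{(\lambda-t)A_m^\top}\mathcal Q_me^{(\lambda-s)\mathsf A}\,d\lambda\Bigr]\mathsf B_\ell .
\]
All we need is that this kernel is continuous and independent of $x^0$.
In particular, $L_{m\ell}$ is compact, its values are continuous functions,
and
\begin{equation}\label{eq:smoothing}
\|L_{m\ell}v\|_\infty\le C\|v\|,\qquad\text{so that}\qquad
\|(P_\tau-P_{\tau'})L_{m\ell}\|\le C|\tau-\tau'|^{1/2}.
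\end{equation}

\begin{proposition}[Response operators]\label{prop:response}
Under Assumptions~\ref{ass:lq} and~\ref{ass:local}, for each
$\tau\in[t_0,T)$ the operator
\[
G_m^\tau:=(I-P_\tau L_{mm})^{-1}P_\tau L_{mn}
\]
is well defined and bounded on $\HH$, has range in $\LL(\tau)$, and is norm
continuous in $\tau$. For $x\in\R^{2d}$ and $v\in\LL(\tau)$ there is a
unique response $\mathfrak R_m(\tau,x,v)$. It is continuous on $[\tau,T]$,
and
\begin{equation}\label{eq:affine}
\mathfrak R_m(\tau,x,v)=\mathfrak R_m(\tau,x,0)+\mathcal J_m^\tau v,
\qquad \mathcal J_m^\tau:=G_m^\tau|_{\LL(\tau)} .
\end{equation}
\end{proposition}

\begin{proof}
Suppose $u=P_\tau L_{mm}u$. Let $(X,y_m)$ solve \eqref{eq:state} and
\eqref{eq:adjoint} with $w_m=u$ and with $w_n$, $x^0$, $\nu_m$, $\bar\nu_m$
set to zero. Then $u=0$ before $\tau$, so $X_\tau=0$. On $[\tau,T]$ we have
$u=-R_m^{-1}B_m^\top y_m$, so comparison with \eqref{eq:lift} gives
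$(X,y_m)=(U_mX_T,V_mX_T)$ there. Hence $U_m(\tau)X_T=0$, which forces
$X_T=0$ and $u=0$.

By the Fredholm alternative, $I-P_\tau L_{mm}$ is invertible. Its inverse
preserves $\LL(\tau)$, because $u=g+P_\tau L_{mm}u$ lies in $\LL(\tau)$
whenever $g$ does. Continuity of $G_m^\tau$ follows from
\eqref{eq:smoothing} and continuity of inversion.

Now take $x^0=e^{(t_0-\tau)\mathsf A}x$, so that $X_\tau[w]=x$ for all
$w\in\LL(\tau)^2$. By Lemma~\ref{lem:foc}, a plan $u\in\LL(\tau)$ is a
response to $(\tau,x,v)$ exactly when
$u=P_\tau(L_{mm}u+L_{mn}v+c_m)$. This equation has a unique solution, which
is continuous on $[\tau,T]$ and satisfies \eqref{eq:affine}.
\end{proof}

\section{Asynchronous replanning and stability}\label{sec:stability}

The process starts from a state $X_{t_0}$ and continuous plans
$u_1^0,u_2^0$ on $[t_0,T]$. At each of its opportunities, a population
computes its response to the current state and the opponent's active plan.
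It revises if the result differs from its own active plan, and otherwise
nothing changes. The state follows \eqref{eq:state}, driven by the
\emph{executed controls}, which are the current values of the active plans.

As in \cite[Section~4.4]{JYZ}, suppose that population $p$ revises at times
$s_k$ and population $q=3-p$ at times $t_k$, $k\ge1$, where
\begin{equation}\label{eq:times}
t_0<s_1<t_1<s_2<t_2<\cdots,\qquad s_k,t_k\uparrow\bar t<T,
\end{equation}
and that there are no other revisions before $\bar t$. The adopted plans
are
\begin{equation}\label{eq:process}
u_p^k=\mathfrak R_p\bigl(s_k,X_{s_k},P_{s_k}u_q^{k-1}\bigr),\qquad
u_q^k=\mathfrak R_q\bigl(t_k,X_{t_k},P_{t_k}u_p^k\bigr).
\end{equation}
We always use their continuous representatives on their planning
intervals. From now on, $X[w]$ and $\Psi_m$ are formed with $x^0=X_{t_0}$.

\subsection{Increments of the whole-horizon controls}

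List the revision times as $\sigma_1<\sigma_2<\cdots$, and let $m_j$ be the
population revising at $\sigma_j$. Put $w^0=(u_1^0,u_2^0)$. Obtain $w^j$
from $w^{j-1}$ by overwriting component $m_j$ on $[\sigma_j,T]$ with the
newly adopted plan, and define the increment
\[
\delta_j:=w^j_{m_j}-w^{j-1}_{m_j}\in\LL(\sigma_j).
\]
Each $w^j$ is bounded. It equals the executed pair on $[t_0,\sigma_{j+1})$,
and on $[\sigma_j,T]$ it equals the pair of plans active after the $j$th
revision. In particular $X_{\sigma_j}[w^j]=X_{\sigma_j}$, so
Lemma~\ref{lem:foc} turns \eqref{eq:process} into
\begin{equation}\label{eq:stationary}
w^j_{m_j}=\Psi_{m_j}(w^j)\quad\text{on }[\sigma_j,T].
\end{equation}

\begin{lemma}[Homogeneous recursion]\label{lem:increment}
Under Assumptions~\ref{ass:lq} and~\ref{ass:local}, for $j\ge3$ and
$m=m_j$,
\begin{equation}\label{eq:increment}
\delta_j=P_{\sigma_j}\bigl(L_{mm}\delta_j+L_{mn}\delta_{j-1}\bigr),
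\qquad\text{that is,}\qquad \delta_j=G_m^{\sigma_j}\delta_{j-1}.
\end{equation}
\end{lemma}

\begin{proof}
Since $m_{j-2}=m$ and $\sigma_{j-2}<\sigma_j$, both $w^j$ and $w^{j-2}$
satisfy $w_m=\Psi_m(w)$ on $[\sigma_j,T]$. Their difference has
$m$-component $\delta_j$ and $n$-component $\delta_{j-1}$. Subtracting the
two equations and using \eqref{eq:Psi} gives \eqref{eq:increment} on
$[\sigma_j,T]$. Before $\sigma_j$, both sides vanish.
\end{proof}

The effect of the moving state has not been discarded. It is carried by
the action of $G_m^{\sigma_j}$ on the part of $\delta_{j-1}$ executed
during $[\sigma_{j-1},\sigma_j)$.

\subsection{Convergence to the restarted equilibrium}

\begin{theorem}[Stability at an accumulation of revisions]\label{thm:main}
Let Assumptions~\ref{ass:lq} and~\ref{ass:local} hold, and consider the
process \eqref{eq:times}--\eqref{eq:process} with continuous initial plans.
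Suppose that $Q_Z=\mathcal J_q^{\bar t}\mathcal J_p^{\bar t}$ satisfies
$r(Q_Z)<1$. Then the following hold.
\begin{enumerate}
\item[\textup{(i)}] The executed controls are bounded on $[t_0,\bar t)$,
and $x_*=\lim_{t\uparrow\bar t}X_t$ exists in $\R^{2d}$.
\item[\textup{(ii)}] There is a unique equilibrium
$(\mathcal E_1,\mathcal E_2)$ restarted from $(\bar t,x_*)$, and
$u_m^k\to\mathcal E_m$ in $\HH$ for $m=1,2$.
\item[\textup{(iii)}] For every $\rho\in(r(Q_Z),1)$ and $m=1,2$,
\[
\sup_{t\in[\bar t,T]}|u_m^k(t)-\mathcal E_m(t)|=O(\rho^k).
\]
The implied constant may depend on $\rho$, the model, the initial data,
and the revision times.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the increments decay geometrically.}
By Lemma~\ref{lem:increment}, $\delta_{2k}=M_k\delta_{2k-2}$ for $k\ge2$,
where
\[
M_k:=G_q^{t_k}G_p^{s_k}\longrightarrow M:=G_q^{\bar t}G_p^{\bar t}
\quad\text{in operator norm.}
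\]
The operator $M$ maps $\HH$ into $\LL(\bar t)$ and equals $Q_Z$ on that
subspace, so $M^N=Q_Z^{N-1}M$. Given $\rho\in(r(Q_Z),1)$, we can therefore
fix $N$ with $\|M^N\|<\rho^N$. Since $M_{k+N}\cdots M_{k+1}\to M^N$,
\[
\|\delta_{2(k+N)}\|\le\rho^N\|\delta_{2k}\|\qquad\text{for all large }k.
\]
Hence $\|\delta_{2k}\|=O(\rho^k)$, and the same bound holds for
$\delta_{2k+1}=G_p^{s_{k+1}}\delta_{2k}$. The first identity in
\eqref{eq:increment}, together with \eqref{eq:smoothing}, now gives
\[
\|\delta_j\|_\infty\le C\bigl(\|\delta_j\|+\|\delta_{j-1}\|\bigr)=O(\rho^{j/2}).
\]
Summing the increments, we obtain a bounded pair $w^*$ such that
\begin{equation}\label{eq:uniform}
\|w^j-w^*\|_\infty=O(\rho^{j/2}).
\end{equation}

\emph{Step 2: the limit before $\bar t$.}
For each $t<\bar t$, the value $w^j(t)$ is the executed pair once $j$ is
large. So the executed pair on $[t_0,\bar t)$ is the bounded function
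$w^*$, and the state there is $X[w^*]$. As $X[w^*]$ is continuous on
$[t_0,T]$, assertion (i) holds with $x_*=X_{\bar t}[w^*]$.

\emph{Step 3: the limit after $\bar t$.}
Every equation \eqref{eq:stationary} holds on $[\bar t,T]$. Letting
$j\to\infty$ through odd and through even values gives
$w_m^*=\Psi_m(w^*)$ on $[\bar t,T]$ for both $m$. By Lemma~\ref{lem:foc},
the plans $\mathcal E_m:=P_{\bar t}w_m^*$ form an equilibrium restarted
from $(\bar t,x_*)$. By \eqref{eq:affine}, the difference $(e_1,e_2)$ of
two such equilibria satisfies $e_p=\mathcal J_p^{\bar t}e_q$ and
$e_q=Q_Ze_q$. It vanishes because $r(Q_Z)<1$.

Finally, the plan adopted by $m=m_j$ at $\sigma_j$ is $P_{\sigma_j}w_m^j$.
Thus \eqref{eq:uniform} gives (iii), and
\[
\|P_{\sigma_j}w_m^j-\mathcal E_m\|
\le\|w_m^j-w_m^*\|+(\bar t-\sigma_j)^{1/2}\|w_m^*\|_\infty\longrightarrow0
\]
completes the proof of (ii).
\end{proof}

\begin{remark}[Relation to the original statement]
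Assertions (i) and (ii) contain all of \cite[Theorem~4.6]{JYZ}. The initial
plans in that paper are equilibrium plans for possibly mistaken initial
states, and are therefore continuous. Its assumptions on the opportunity
times serve to define the process, and \eqref{eq:times}--\eqref{eq:process}
are part of the setup of that theorem. Its global no-conjugate condition
\cite[Assumption~2.3]{JYZ} is not needed here, because Step~3 proves
existence and uniqueness of the restarted equilibrium.
\end{remark}

\begin{example}[The recursion in an unstable model]
The spectral hypothesis cannot simply be omitted
\cite[Proposition~4.7]{JYZ}, and Lemma~\ref{lem:increment} shows why. The
scalar model used there has $T=2$, dynamics $\dot x^m=u_m$, $R_m=1$, no
running state cost, and terminal costs $(x^1-4z^2)^2$ and $(x^2+4z^1)^2$.
Thus $L_{11}v=L_{22}v=-\int_{t_0}^2v$ and
$L_{12}v=-L_{21}v=4\int_{t_0}^2v$. For $j\ge3$, \eqref{eq:increment} makes
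$\delta_j$ a nonzero constant $d_j$ on $[\sigma_j,2]$, and
\[
|d_{j+1}|=\frac{4(2-\sigma_j)}{3-\sigma_{j+1}}\,|d_j| .
\]
If $\sigma_j\uparrow1$, this ratio tends to $2$, so the plans do not
converge on $[1,2]$.
\end{example}

\section{Conclusion}

Once executed and planned controls are joined into one function,
asynchronous replanning becomes a Gauss--Seidel iteration for a fixed
integral equation, with each update confined to a shorter interval than the
last. Its increments satisfy a homogeneous recursion. When the responses
are well posed and $r(Q_Z)<1$, the summability of these increments accounts
for bounded execution, the state limit, and the convergence of the plans.
We have not addressed the information and finite-population results of
\cite{JYZ}, or the critical case $r(Q_Z)=1$ left open there.

\appendix
\section{Derivation of the first-order condition}\label{app:foc}

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
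Hold $X=X[w]$ and $\bar u^m=w_m$ fixed on $[\tau,T]$. Under a control
$u\in\LL(\tau)$, the agent's mean $\hat x=\mathbb Ex^m$ solves
\[
\dot{\hat x}=A_m\hat x+B_mu+C_mX+F_mw_m,\qquad \hat x_\tau=z^m_\tau .
\]
The centered process $x^m-\hat x$ does not depend on $u$. Since the costs
are quadratic, \eqref{eq:cost} differs by a constant from the same
expression with $\hat x$ in place of $x^m$. By Assumption~\ref{ass:lq},
this is a strictly convex quadratic function of $u$. So $P_\tau w_m$
minimizes it exactly when the derivative vanishes there.

At $u=P_\tau w_m$ we have $\hat x=z^m$, by \eqref{eq:state}. A variation
$h\in\LL(\tau)$ of the control changes $\hat x$ by the solution of
$\dot\zeta=A_m\zeta+B_mh$, $\zeta_\tau=0$. By \eqref{eq:adjoint},
\[
\frac{d}{dt}(\zeta^\top y_m)=h^\top B_m^\top y_m-\zeta^\top(\mathcal Q_mX+\nu_m).
\]
Using \eqref{eq:gradients}, the derivative of the cost in the direction $h$
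is therefore
\[
\int_\tau^T\bigl[h^\top R_mw_m+\zeta^\top(\mathcal Q_mX+\nu_m)\bigr]dt
+\zeta_T^\top y_m(T)
=\int_\tau^Th^\top\bigl(R_mw_m+B_m^\top y_m\bigr)\,dt .
\]
This vanishes for every $h$ if and only if
$w_m=-R_m^{-1}B_m^\top y_m=\Psi_m(w)$ almost everywhere on $[\tau,T]$.
\end{proof}

\end{document}
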